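\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Q}{\mathbb Q}
\newcommand{\cW}{\mathcal W}\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}\newcommand{\cK}{\mathcal K}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cR}{\mathcal R}\newcommand{\cN}{\mathcal N}
\newcommand{\bG}{\mathbf G}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\res}{res}\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\prox}{prox}\DeclareMathOperator{\Pf}{Pf}

\title{A Universal Accelerated Rate for Minimax Problems\\ with Gaussian Coupling}
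\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the worst case, first order methods need order $1/\epsilon$ iterations for the problem $\min_{w\in\cW}\max_{v\in\cV}f(w)+\ip w{Av}-h(v)$. Song, Jiang and Ma obtained the accelerated rate $\tilde O(1/\sqrt\epsilon)$ when $\cW=\R^d$, the functions are smooth, and $A$ has full column rank. We show that Gaussian randomness in the data can replace all three assumptions. Take any continuous convex concave function on any pair of compact convex sets of total dimension $N$, and add Gaussian bilinear and linear terms. With high probability, the duality gap then grows at least cubically, and the residual at least quadratically, in the distance to the solution. This holds up to a logarithm, outside a ball of radius $\tilde O(N^{-1/4})$. The problem enters only through the size of its domain and one scalar $\omega$, which measures how strongly the solution responds to the noise. It follows that a restarted primal-dual method needs $O((\omega\epsilon)^{-1/2}\log^{1/4}\frac1\epsilon)$ iterations, for $\epsilon$ down to order $\log N/\sqrt N$. We bound $\omega$ from below for Gaussian conic programs over arbitrary cones, and for nonsmooth regression and games. The exponent of the residual bound is optimal. The main tool is an isoperimetric inequality for Hessians in Gaussian space.
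\end{abstract}

\section{Introduction}

\subsection{Background}
Let $\cW\subset\R^d$ and $\cV\subset\R^n$ be closed convex sets, let $f$ and $h$ be convex, and consider
\begin{equation}\label{eq:bil}
\min_{w\in\cW}\max_{v\in\cV}\ f(w)+\ip w{Av}-h(v).
\end{equation}
Mirror-prox \cite{Nem} and the primal-dual hybrid gradient method \cite{CP} reach accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. In high dimension, no deterministic first order method does better on all instances \cite{OX}. Song, Jiang and Ma \cite{SJM} asked when the accelerated rate $1/\sqrt\epsilon$ is nevertheless available without strong convexity. Their BAXG method attains it, up to a logarithm, if $\cW=\R^d$, $f$ and $h$ are $L$-smooth, and $A$ has full column rank.

BAXG eliminates $w$ from each subproblem and uses $A^TA\succ0$. This mechanism is lost if $w$ is constrained, if $f$ is nonsmooth, or if $n>d$. Linear and semidefinite programs in inequality form have $n>d$. The $\ell_1$ problems that motivate \cite{SJM} fit their class only after smoothing, and smoothing to accuracy $\epsilon$ costs $L\asymp1/\epsilon$, which restores the rate $1/\epsilon$. Nor can a rank condition alone help when both variables are constrained: every matrix of norm at most one is a block of an orthogonal matrix, and the constraints can select that block.

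In the experiments of \cite{SJM}, the matrix has full rank because it is Gaussian. We show that a Gaussian matrix gives much more than full rank. It forces an error bound whose exponent is the same for all convex sets and all convex concave functions, and this exponent is exactly the one that yields the accelerated rate.

\subsection{Formulation}
Write $N=d+n$, $\cX=\cW\times\cV$ and $x=(w,v)$. We look for a saddle point on $\cX$ of
\begin{equation}\label{eq:model}
\cL(w,v)=\Phi(w,v)+\rho\big(\ip w{Gv}+\ip{g_w}w+\ip{g_v}v\big),\qquad\rho>0 .
\end{equation}
\begin{assumption}\label{a1}
The sets $\cW,\cV$ are nonempty, compact and convex, and lie within distance $R\ge1$ of the origin. The function $\Phi$ is deterministic, continuous on $\cX$, convex in $w$ and concave in $v$.
\end{assumption}
\begin{assumption}\label{a2}
The entries of $G\in\R^{d\times n}$, $g_w\in\R^d$ and $g_v\in\R^n$ are independent $\cN(0,1/N)$.
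\end{assumption}
The scaling makes $\|G\|$ of order one. Taking $\Phi=f(w)+\ip w{A_0v}-h(v)$ gives \eqref{eq:bil} with $A=A_0+\rho G$. For $A_0=0$ this is an average-case model, and for general $A_0$ it is a smoothed model in the sense of \cite{ST}. In both cases the task is to solve the realized problem.

Let $\partial\cL(x)$ be the set of $e\in\R^N$ such that $\cL(w,v')-\cL(w',v)\le\ip e{x-x'}$ for all $x'\in\cX$. This is the usual monotone saddle operator, with the normal cones included. We measure accuracy by
\[
\res(x)=\operatorname{dist}(0,\partial\cL(x)),\qquad
\gap(x)=\max_{x'\in\cX}\{\cL(w,v')-\cL(w',v)\}\le3R\res(x).
\]
The gap is the merit function of \cite{SJM}. The \emph{effective noise level} at a saddle point $x^*$ is
\begin{equation}\label{eq:omega}
\omega=\min\{\omega_w,\omega_v\},\qquad\omega_w=-\rho\ip{g_w}{w^*},\qquad\omega_v=\rho\ip{g_v}{v^*}.
\end{equation}
Thus $\omega_w$ and $\omega_v$ are the amounts that the two players gain from their linear noise terms. Our main result (Theorem \ref{thm:eb} and Corollary \ref{cor:main}) says that, with high probability and up to a logarithm,
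\begin{equation}\label{eq:rN}
\res(x)\gtrsim\omega\|x-x^*\|^2\quad\text{whenever}\quad\|x-x^*\|\ge r_N:=C\Big(\frac\rho\omega\Big)^{3/2}\frac{\sqrt{\log N}}{N^{1/4}} .
\end{equation}
For \eqref{eq:bil} it follows that $O(\log^{1/4}(1/\epsilon)/\sqrt{\omega\epsilon}+r_N/\epsilon)$ iterations suffice.

The result has two limits. First, the accelerated term is guaranteed to dominate only for $\epsilon\ge\omega r_N^2$. When $\omega\asymp\rho$, this means $\epsilon\gtrsim\rho\log N/\sqrt N$, roughly the size of one entry of the noise. Second, $\omega$ cannot be replaced by $\rho$. If $\Phi=0$ and $\cW,\cV$ are unit segments, then $\res(x)$ is of order $\rho/\sqrt N$ or less on all of $\cX$. More generally, a problem confined to a few coordinates does not feel the noise. Section \ref{sec:explicit} gives explicit conditions under which $\omega\asymp\rho$.

\subsection{Technical Novelty}
The algorithm is standard. Our contribution is the error bound, whose proof has three ingredients.

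The first describes the solution. Up to a factor polynomial in $N$, the joint law of the solution and the data is controlled by \emph{planted} laws. Under a planted law the solution is a resolvent of $\partial\Phi$ applied to a Gaussian vector, and the matrix is fresh apart from a part of rank two. No smoothness or strong convexity is needed.

The second is the reason for universality. If the Jacobian of that resolvent were a constant projection, the problem would resemble a square Gaussian linear system, which has no useful error bound. Boundedness of $\cX$ excludes this at scale one, but we need a quantitative statement at a small scale $r$. For a separable piecewise linear resolvent one could count kinks. For a general convex set there is nothing to count. We prove instead that a nonexpansive gradient map with a constant defect from isometry at scale one has defect at least about $r$ at scale $r$ (Theorem \ref{thm:rigid}).

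The third turns this defect into growth in \emph{every} direction. We apply Gordon's inequality under the planted law, and use a correlated copy of the solution as the test point.

\begin{table}[t]\centering\small
\caption{Complexity results for \eqref{eq:bil} without strong convexity. The norm of the data and the size of the domain are treated as constants, in the geometry of each result.}\label{tb}
\begin{tabular}{|l|l|l|}\hline
Method & Complexity & Problem class\\\hline
Mirror-prox, primal-dual \cite{Nem,CP} & $O(1/\epsilon)$ & general\\\hline
BAXG \cite{SJM}, also \cite{ZCZW} & $\tilde O\big(\frac{\sigma_{\max}}{\sigma_{\min}}\sqrt{L/\epsilon}\big)$ & $\cW=\R^d$, smooth $f$, full column rank\\\hline
\cite{KOS} & $\tilde O(\epsilon^{-2/3})$ & matrix games on simplices and balls\\\hline
\cite{AS,Xiong} & $\mathrm{poly}(N)\log(1/\epsilon)$ & perturbed matrix games, random LPs\\\hline
\textbf{This paper} & $\tilde O(1/\sqrt{\omega\epsilon})$ for $\epsilon\ge\omega r_N^2$ & general, with Gaussian noise\\\hline
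\end{tabular}
\end{table}

\subsection{Related Work}
Table \ref{tb} lists the closest complexity results. Zhu et al.\ \cite{ZCZW} gave nearly matching upper and lower bounds in the full rank setting, and Li and Grigas \cite{LG} obtained optimal linear rates there for strongly convex $f$. Karmarkar, O'Carroll and Sidford \cite{KOS} beat $1/\epsilon$ matrix-vector products for matrix games. For random polyhedral problems, Anagnostides and Sandholm \cite{AS} and Xiong \cite{Xiong} proved linear convergence with constants polynomial in the dimension. Those bounds concern very high accuracy and complement ours. Average-case analysis of unconstrained bilinear games \cite{DPS} rests on the spectrum of $A$. We know of no published dimension-free rate better than $1/\epsilon$ for Gaussian problems with general convex constraints.

Several of our tools have clear precedents. Conditioning on a critical point by the Kac--Rice formula and then applying a Gaussian comparison is the strategy of Celentano, Fan and Mei \cite{CFM}; see also \cite{Cel}, and \cite{AMS} for empirical risks. The scalar equations \eqref{eq:K} are those of the convex Gaussian min-max theorem \cite{TOH}, and correlated copies are standard in the analysis of message passing \cite{Bol,BMN}. For diagonal Hessians, Theorem \ref{thm:rigid} is a weak form of classical noise sensitivity bounds \cite{Bor,Led}. Its proof combines a semigroup argument in the style of \cite{Led} with the symmetry of third derivatives, which also underlies Korn's inequality. Cubic growth was predicted for some random combinatorial problems by Aldous and Percus \cite{AP}.

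\subsection{Motivating Examples}
Take $\rho=1$ and let $d/n$ be any fixed ratio. The first example is the conic program
\[
\min_{w\in\R^d}\ \ip{\mathbf c+g_w}w\quad\text{s.t.}\quad\mathbf b-g_v-G^Tw\in\mathcal C ,
\]
where $\mathbf b,\mathbf c$ are arbitrary vectors and $\mathcal C$ is \emph{any} closed convex cone, such as the semidefinite cone. Its Lagrangian has the form \eqref{eq:model}, with $v$ in the dual cone. Restrict both variables to balls of radius $R$. If the program has a primal-dual solution inside these balls, Proposition \ref{prop:omega} shows that $\omega$ is bounded below by a constant, whatever the cone.

The second example is dense error correction, which \cite{SJM} treats after smoothing. With a Gaussian linear term added, we can keep the exact norms:
\[
\min_{\|w\|\le R}\ \tfrac1{\sqrt n}\|G^Tw+g_v\|_1+\tfrac\lambda{\sqrt d}\|w\|_1+\ip{g_w}w .
\]
Here $\cV$ is a cube. For fixed $\lambda$, Proposition \ref{prop:omega} again bounds $\omega$ from below. It does the same for the Gaussian zero-sum game $\Phi=0$ on any two convex sets that contain the origin and have Gaussian width of order $\sqrt N$.

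Notation: $\|\cdot\|$ is the Euclidean or operator norm, and $\ip\cdot\cdot$ is the entrywise inner product. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $R$ and may change from line to line. For $B\in\R^{d\times n}$ let $Q_B=\left(\begin{smallmatrix}0&B\\-B^T&0\end{smallmatrix}\right)$.

\section{Restarted Halpern Primal-Dual Method}\label{sec:alg}
In this section $\cL$ has the form \eqref{eq:bil}, with the linear noise included in $f$ and $h$. Let $f=f_1+f_2$ and $h=h_1+h_2$. Here $f_1,h_1$ are convex and $L$-smooth on the whole space. The convex functions $f_2,h_2$ include the indicators of $\cW,\cV$ and are accessed through proximal maps. For $\bar L\ge L+2\|A\|+\rho$, the primal-dual step $x\mapsto x^+$ of \cite{CP,Con,Vu} is
\begin{align*}
w^+&=\prox_{f_2/\bar L}\big(w-\bar L^{-1}(\nabla f_1(w)+Av)\big),\\
v^+&=\prox_{h_2/\bar L}\big(v-\bar L^{-1}(\nabla h_1(v)-A^T(2w^+-w))\big).
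\end{align*}
With $\phi(x)=f_1(w)+h_1(v)$, define
\[
M=\begin{pmatrix}\bar LI&-A\\-A^T&\bar LI\end{pmatrix},\qquad e(x)=M(x-x^+)+\nabla\phi(x^+)-\nabla\phi(x).
\]
Algorithm \ref{alg} applies Halpern's iteration to this step and restarts it, as Lu and Yang \cite{LY} do for linear programs. An iteration costs $O(1)$ gradients, proximal maps and products with $A$ and $A^T$. The method does not need to know $\omega$.

\begin{algorithm}[t]
\caption{Restarted Halpern Primal-Dual Method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\cX$ and $\epsilon\in(0,\bar L]$.
\FOR{$j=\lceil\log_2(\bar L/\epsilon)\rceil,\dots,1,0$}
\STATE Starting from $k=0$, iterate $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}x_k^+$ until $\|e(x_k)\|\le2^j\epsilon$.
\STATE $x_0\leftarrow x_k^+$.
\ENDFOR
\STATE \textbf{return} $x_0$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halpern}
In Step 3, $e(x_k)\in\partial\cL(x_k^+)$, and $\|e(x_k)\|\le9\bar L\|x_0-x^*\|/(k+1)$ for every saddle point $x^*$.
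\end{lemma}
\begin{proof}See Section \ref{pf:halpern}.\end{proof}

\begin{theorem}[Iteration Complexity of Algorithm \ref{alg}]\label{thm:alg}
Suppose that $\|x-x^*\|\le r_0+K\sqrt{\epsilon'}$ whenever $\epsilon'\ge\epsilon$ and $\res(x)\le\epsilon'$. Then Algorithm \ref{alg} returns a point with residual at most $\epsilon$ within $C\big(\bar LK/\sqrt\epsilon+\bar Lr_0/\epsilon+\log(2\bar L/\epsilon)\big)$ iterations.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:halpern}, the first stage takes at most $1+27R$ iterations. A later stage $j$ starts with residual at most $2^{j+1}\epsilon$, so it takes at most $1+9\bar L(r_0+K\sqrt{2^{j+1}\epsilon})/(2^j\epsilon)$ iterations. Sum over $j$.
\end{proof}

We now show that the hypothesis holds with a dimension-free $K$ and a small $r_0$.

\section{Proving the Error Bound}\label{sec:eb}
From here on $\Phi$ is any function satisfying Assumption \ref{a1}. Dividing $\cL$ by $\rho$, we take $\rho=1$ in the lemmas. Put $\nu=10\sqrt{\log N/N}$, $\bar w=(w,1)$ and $\bar v=(v,1)$. With one more independent entry $g_0\sim\cN(0,1/N)$, let
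\[
\bG=\begin{pmatrix}G&g_w\\g_v^T&g_0\end{pmatrix},\qquad\text{so that}\qquad\cL(w,v)=\Phi(w,v)+\bar w^T\bG\bar v-g_0 .
\]
For $a,b>0$ let $\Gamma=\diag(aI_d,bI_n)$ and $\mu=\min\{a,b\}$. The \emph{resolvent} $\cR(\xi)$ is the saddle point on $\cX$ of
\[
\Phi(w,v)+\tfrac a2\|w\|^2-\tfrac b2\|v\|^2-\ip{\xi_w}w+\ip{\xi_v}v .
\]
It is the unique $x$ with $\xi-\Gamma x\in\partial\Phi(x)$. Monotonicity gives $\ip{\xi-\xi'}{x-x'}\ge\ip{\Gamma(x-x')}{x-x'}$, so $\cR$ is $1/\mu$-Lipschitz. The saddle value has gradient $(-w,v)$ with respect to $\xi$. Hence, with $S=\diag(I_d,-I_n)$, the scaled Jacobian $J=\Gamma^{1/2}\nabla\cR(\xi)\Gamma^{1/2}$ satisfies, almost everywhere,
\begin{equation}\label{eq:J}
SJ\text{ is symmetric},\qquad\|Jz\|^2\le\ip z{Jz}\quad\text{for all }z .
\end{equation}
Equivalently, $S(2J-I)$ is symmetric and has norm at most one.

A \emph{parameter} is a tuple $\pi=(a,b,\alpha,\beta,y)$ with $a,b\in(0,C]$, $\alpha,\beta\in[1,C]$ and $|y|\le C$. It defines the \emph{planted law} $\Q_\pi$ as follows. Draw independent $\xi_w\sim\cN(0,\beta^2I_d/N)$ and $\xi_v\sim\cN(0,\alpha^2I_n/N)$. Set $x=\cR(\xi)$ and $u=\xi-\Gamma x$. Then draw $\bG$ from its Gaussian law conditioned on
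\[
\bG\bar v=(-u_w,y),\qquad G^Tw+g_v=u_v .
\]
This makes $x$ a saddle point of $\cL$. Let $m=\bar w^T\bG\bar v=y-\ip{u_w}w$, and let $\cK$ be the event that each of the following numbers is at most $C\nu$ in absolute value:
\begin{equation}\label{eq:K}
\begin{gathered}
\|\bar w\|^2-\alpha^2,\quad\|\bar v\|^2-\beta^2,\quad\ip{\xi_w}w-b\beta^2,\quad\ip{\xi_v}v-a\alpha^2,\quad m-a\alpha^2+b\beta^2,\\
\omega_w-b,\qquad\omega_v-a .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:plant}
For every measurable set $\cB$ of pairs $(x,\bG)$,
\[
\Pr\big(\text{some saddle point $x^*$ has }(x^*,\bG)\in\cB\big)\le CN^{10}\Big(\sup_\pi\Q_\pi(\cB\cap\cK)^{1/2}+N^{-50}\Big).
\]
\end{lemma}
\begin{proof}See Section \ref{pf:plant}.\end{proof}

It is therefore enough to study $\cR$ near a Gaussian point. The next inequality lets us do so knowing only that $S(2J-I)$ is a Hessian of norm at most one.

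\begin{theorem}[Isoperimetry for Hessians]\label{thm:rigid}
Let $\psi:\R^N\to\R$ have a $1$-Lipschitz gradient, and let $H=\nabla^2\psi$. For standard Gaussian vectors $\gamma,\gamma'$ with correlation $1-t$, put $\cD(t)=N-\E\ip{H(\gamma)}{H(\gamma')}$. Then for all $t\in(0,1]$ and $\ell\ge1$,
\[
\sqrt t\,\cD(1)\le7\ell\,\cD(t)+6Ne^{-\ell^2/2}.
\]
\end{theorem}
\begin{proof}See Section \ref{pf:rigid}.\end{proof}

Concavity of $\cD$ gives only $t\,\cD(1)\le\cD(t)$. The improvement from $t$ to $\sqrt t$ produces the accelerated rate. The power $\sqrt t$ is attained by $H(\gamma)=\diag(\operatorname{sign}\gamma_i)$.

We apply the theorem to a correlated copy of $x$. Given $s,t\in[0,1]$ and a fresh $\gamma\sim\cN(0,I/N)$, let
\begin{equation}\label{eq:copy}
\begin{aligned}
\xi_w'&=c_w\xi_w+\sigma_w\gamma_w,&c_w&=1-s/\beta^2,&\sigma_w^2&=2s-s^2/\beta^2,\\
\xi_v'&=c_v\xi_v+\sigma_v\gamma_v,&c_v&=1-t/\alpha^2,&\sigma_v^2&=2t-t^2/\alpha^2 .
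\end{aligned}
\end{equation}
Then $(\xi,\xi')$ is exchangeable. Set $x'=\cR(\xi')$ and $u'=\xi'-\Gamma x'$. Define $\chi_w=\E\ip{\xi_w}w/\beta^2$ and $\chi_v=\E\ip{\xi_v}v/\alpha^2$. For $r\in(0,1]$ put $\ell=2\sqrt{\log(C/(\mu r))}$, with $C$ large.

\begin{lemma}\label{lem:pair}
There is $c_0>0$ with the following property. Suppose that $0\le\kappa\le c_0\mu r^2/\ell$ and
\begin{equation}\label{eq:fp}
\big|\E\|\bar w\|^2-\alpha^2\big|,\ \big|\E\|\bar v\|^2-\beta^2\big|,\ |\chi_w/b-1|,\ |\chi_v/a-1|\ \le\ \kappa .
\end{equation}
Then there are $s,t\in[0,r^2]$ and $D\in(0,t]$ such that
\[
\E\|v'-v\|^2=2(1+\kappa)s,\qquad\E\|w'-w\|^2=2(t-D),\qquad aD\ge c\mu r^3/\ell .
\]
\end{lemma}
\begin{proof}See Section \ref{pf:pair}.\end{proof}

The deficit $D$ is the source of growth. Let $C_1=24\sqrt{2(1+R^2)}$. Let $\mathcal G_r$ be the event that, for every $\tilde x\in\cX$ with $\|\tilde x-x\|\ge C_1r$, there is $\hat x\in\cX$ with
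\begin{equation}\label{eq:growth}
\|\hat x-x\|\le3r,\qquad\cL(\tilde w,\hat v)-\cL(\hat w,\tilde v)\ge c\mu r^3/\ell .
\end{equation}

\begin{lemma}\label{lem:growth}
There is a constant $C_2$ such that $\Q_\pi(\cK\setminus\mathcal G_r)\le CN^{-50}$ for every parameter $\pi$ and every $r\in(0,1]$ with $r^2\ge C_2\log N/(\mu^3\sqrt N)$.
\end{lemma}
\begin{proof}See Section \ref{pf:growth}.\end{proof}

\begin{theorem}[Universal Error Bound]\label{thm:eb}
Under Assumptions \ref{a1} and \ref{a2}, the following holds with probability at least $1-CN^{-10}$. For every saddle point $x^*$ with $\omega>0$, and every $x\in\cX$ with $\delta:=\|x-x^*\|\ge r_N$,
\begin{equation}\label{eq:eb}
\min\{\gap(x),\ \delta\res(x)\}\ \ge\ \frac{c\,\omega\,\delta^3}{\sqrt{\log(2+\rho/(\omega\delta))}} .
\end{equation}
Here $r_N$ is defined in \eqref{eq:rN}, and the constants depend only on $R$.
\end{theorem}
\begin{proof}
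Take $\rho=1$. Let $\cB$ be the set of pairs $(x^*,\bG)$ for which the claim fails, and fix $\pi$. On $\cB\cap\cK$ we have $\omega\le C$ and $r_N\le3R$. If the constant in $r_N$ is large, this makes $\nu/\omega$ small, and then \eqref{eq:K} gives $\omega/2\le\mu\le2\omega$.

Given $x$ with $\delta\ge r_N$, choose a power of two $r\le1$ with $C_1r\le\delta<2C_1r$. It satisfies the condition of Lemma \ref{lem:growth}. If $\mathcal G_r$ holds, then
\[
c\mu r^3/\ell\le\cL(w,\hat v)-\cL(\hat w,v)\le\min\{\gap(x),\,(\delta+3r)\res(x)\},
\]
which implies \eqref{eq:eb}. So $\cB\cap\cK$ is covered by $O(\log N)$ events $\cK\setminus\mathcal G_r$, and $\Q_\pi(\cB\cap\cK)\le CN^{-48}$. Now apply Lemma \ref{lem:plant}.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Section \ref{sec:alg}, let Assumptions \ref{a1} and \ref{a2} hold. With probability at least $1-CN^{-10}$, if $\omega>0$, then for every $\epsilon\in(0,\bar L]$ Algorithm \ref{alg} returns $x$ with $\res(x)\le\epsilon$ and $\gap(x)\le3R\epsilon$ within
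\[
C\bar L\left(\frac{\log^{1/4}(2+\rho/\epsilon)}{\sqrt{\omega\epsilon}}+\frac{r_N}\epsilon\right)
\]
iterations. For $\epsilon\ge\omega r_N^2$ the second term can be dropped, and the bound does not depend on the dimension.
\end{corollary}
\begin{proof}
Let $\res(x)\le\epsilon'$ with $\epsilon'\ge\epsilon$, and suppose $\delta\ge\max\{r_N,\sqrt{\epsilon'/\omega}\}$. Then $\omega\delta\ge\epsilon/(3R)$, so \eqref{eq:eb} gives $\delta\le C\sqrt{\epsilon'/\omega}\,\log^{1/4}(2+\rho/\epsilon)$. Hence Theorem \ref{thm:alg} applies with $r_0=r_N$. Its logarithmic term is absorbed because $\omega\le3R\rho$ when $\|\bG\|\le3$, and this fails with probability at most $e^{-N/2}$.
\end{proof}

\section{Problems with an Explicit Noise Level}\label{sec:explicit}
Let $\rho=1$. For a convex function $f\ge0$ on a compact convex set containing the origin, with $f(0)=0$, define its \emph{width} by
\[
\mathsf w(f)=\E\max_z\{\ip\gamma z-f(z)\},\qquad\gamma\sim\cN(0,I/N).
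\]
For $f=0$ this is the Gaussian width of the set divided by $\sqrt N$.

\begin{proposition}\label{prop:omega}
With probability at least $1-CN^{-10}$, every saddle point satisfies the following.
\begin{enumerate}
\item[(i)] Let $\cW=\cW_1\times\cW_2$, $\cV=\cV_1\times\cV_2$ and $\Phi=\Phi_1(w_1,v_1)+f(w_2)-h(v_2)$, with $f,h$ as above. The block $\Phi_1$ is arbitrary and may be absent. Then $\omega\ge c\min\{\mathsf w(f),\mathsf w(h)\}^2-C\nu$.
\item[(ii)] Let $\Phi=\ip{\mathbf c}w-h(v)$, with $\mathbf c$, $h$ and $\cV$ arbitrary. If $w^*$ is interior to $\cW$, then $\omega\ge c\,d/N-C\nu$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section \ref{pf:omega}.\end{proof}

Part (ii) covers conic programs. For dense error correction, part (i) applies with $\mathsf w(h)=\sqrt{2n/(\pi N)}$ and $\mathsf w(f)=R\,\E\|(|g_w|-\lambda/\sqrt d)_+\|$, which are both of order one.

A game on two cubes shows that the exponent $2$ in \eqref{eq:rN} cannot be lowered. In this sense no convex problem is worse than a polyhedral one.

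\begin{proposition}\label{prop:sharp}
Let $d=n$, $\Phi=0$, $\cW=\cV=[-d^{-1/2},d^{-1/2}]^d$ and $N^{-1/2}\le r\le c/\sqrt{\log N}$. With probability at least $1-CN^{-10}$, every saddle point $x^*$ has $\omega\ge c$, and there is $x\in\cX$ with $\|x-x^*\|=r$ and $\res(x)\le Cr^2\sqrt{\log N}$.
\end{proposition}
\begin{proof}See Section \ref{pf:sharp}.\end{proof}

\section{Conclusion and Future Work}
The accelerated rate of \cite{SJM} is not tied to full rank, smoothness or the absence of primal constraints. In high dimension it holds for every bounded bilinear minimax problem whose solution responds to a Gaussian component of the data. The underlying error bound holds for nonbilinear $\Phi$ as well. Our optimality statement concerns that error bound, and we have not proved an oracle lower bound. It remains to remove the radius $r_N$ and the logarithm for general convex sets, and to allow non-Gaussian noise.

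\appendix
\section{Proof for Section \ref{sec:alg}}
\subsection{Proof of Lemma \ref{lem:halpern}}\label{pf:halpern}
The operator $\mathcal T=\partial\cL-\nabla\phi$ is monotone, and the two proximal steps say that $M(x-x^+)-\nabla\phi(x)\in\mathcal T(x^+)$. So $e(x)\in\partial\cL(x^+)$ and
\[
x^+=(I+M^{-1}\mathcal T)^{-1}(I-M^{-1}\nabla\phi)(x).
\]
The fixed points are the saddle points. We have $\frac{\bar L}2I\preceq M\preceq\frac{3\bar L}2I$. In the norm $\|\cdot\|_M$, the first factor is nonexpansive by monotonicity. The second is nonexpansive because $\nabla\phi$ is $1/L$-cocoercive and $M\succeq\frac L2I$. For Halpern's iteration of a nonexpansive map, Lieder \cite{Lie} proved $\|x_k-x_k^+\|_M\le2\|x_0-x^*\|_M/(k+1)$. Thus
\[
\|e(x_k)\|\le\tfrac52\bar L\|x_k-x_k^+\|\le5\sqrt3\,\bar L\|x_0-x^*\|/(k+1),
\]
and $5\sqrt3<9$.\qed

\section{Proof for Section \ref{sec:eb}}
\subsection{Proof of Lemma \ref{lem:plant}}\label{pf:plant}
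Call $M=\diag(P,P')+Q_B$ a \emph{saddle matrix} if $P$ and $P'$ are symmetric positive semidefinite. All its principal minors are nonnegative.

\begin{lemma}\label{lem:det}
Let $M$ be a saddle matrix and let $G'$ have the law of $G$. There is a polynomial $\mathsf p$ such that $\mathsf p(ab)\le\det(M+\Gamma)$ for all $a,b>0$, and
\[
\big(\E\det(M+Q_{G'})^2\big)^{1/2}\le CN^{7/2}\int_{1/N}^3\mathsf p(\tau)e^{-N\tau}d\tau .
\]
\end{lemma}
\begin{proof}
First let $B$ be $k\times k$ with singular values $\sigma_i$, and let $X$ have independent $\cN(0,1)$ entries. For even $K$, let $Z$ be a $K\times K$ skew matrix with independent standard complex Gaussians above the diagonal. Then
\begin{equation}\label{eq:dual}
\E\det(B+X)^K=\E\prod_{i=1}^k\ \sum_{I\subset\{1,\dots,K\},\ |I|\text{ even}}\sigma_i^{K-|I|}|\Pf Z_{II}|^2 .
\end{equation}
This is a known duality \cite[Corollary 2.5]{LZ}, and we recall its derivation. Take $B$ diagonal, and write $\det(B+X)^K$ as the Berezin integral of $\exp\sum_{p\le K}\bar\vartheta_p^T(B+X)\vartheta_p$. We have
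\[
\E\exp\sum_p\bar\vartheta_p^TX\vartheta_p=\exp\sum_{p<q}(\bar\vartheta_p^T\bar\vartheta_q)(\vartheta_q^T\vartheta_p)
=\E\exp\sum_{p<q}\big(Z_{pq}\bar\vartheta_p^T\bar\vartheta_q+\bar Z_{pq}\vartheta_q^T\vartheta_p\big).
\]
The integral now factors over $i$, and expanding each factor gives \eqref{eq:dual}.

Let $\mathsf q(\tau)=\det(B^TB+\tau I)$. For $K=2$, \eqref{eq:dual} gives $m_2:=\E\det(B+X)^2=\int_0^\infty\mathsf q(\tau)e^{-\tau}d\tau$. For $K=4$, put $T=\frac12\sum_{p<q}|Z_{pq}|^2$, whose density is at most $\tau^5e^{-2\tau}$. Since $|\Pf Z|\le T$, each factor in \eqref{eq:dual} is at most $(\sigma_i^2+T)^2$. The polynomial $\mathsf q$ has nonnegative coefficients and degree $k$, so $\mathsf q(\tau)e^{-\tau}\le m_2$ and
\begin{equation}\label{eq:four}
\E\det(B+X)^4\le\int_0^\infty\tau^5\mathsf q(\tau)^2e^{-2\tau}d\tau\le m_2\int_0^\infty\tau^5\mathsf q(\tau)e^{-\tau}d\tau\le(k+5)^5m_2^2 .
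\end{equation}

For a general $M$, rotate so that $P$ and $P'$ are diagonal. Expanding in their entries gives
\[
\det(M+Q_{G'})=\sum_{|I|=|I'|}c_{II'}\det\big((B+G')_{II'}\big)^2,\qquad c_{II'}=\prod_{i\notin I}P_{ii}\prod_{j\notin I'}P'_{jj}\ge0 .
\]
Define $\mathsf p(\tau)=\sum_{|I|=|I'|}c_{II'}\det(B_{II'}^TB_{II'}+\tau I)$. The same expansion of $\det(M+\Gamma)$ consists of $\mathsf p(ab)$ and nonnegative terms with $|I|\ne|I'|$. By Minkowski's inequality, \eqref{eq:four} and rescaling,
\[
\big(\E\det(M+Q_{G'})^2\big)^{1/2}\le CN^{5/2}\int_0^\infty\mathsf p(\tau)Ne^{-N\tau}d\tau .
\]
Finally, $\mathsf p$ has nonnegative coefficients and degree at most $N/2$. By Markov's inequality, $[0,2]$ carries at least half of this integral. Shifting that interval by $1/N$ loses at most a factor $e$.
\end{proof}

\emph{Step 1: the area formula.} Except with probability $CN^{-50}$, we have $\|\bG\|\le3$ and $|g_0|\le\nu$. Add these two conditions to $\cB$. Let $x(\theta)$ be the resolvent for $a=b=1$, and put $u(\theta)=\theta-x(\theta)$ and $J=\nabla x(\theta)$. Then $\theta\mapsto(x,u)$ is a Lipschitz bijection from $\R^N$ onto the graph of $\partial\Phi$. The saddle points come from the solutions of
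\[
u(\theta)+Q_Gx(\theta)=(-g_w,g_v).
\]
For fixed $\theta$, let $Y=(\bG\bar v,\,G^Tw+g_v)\in\R^{N+1}$ have density $p_\theta$. The linear map $\bG\mapsto(G,Y)$ preserves volume. Apply the area formula for fixed $(G,g_0)$, and then average. This bounds the probability in the lemma by
\begin{equation}\label{eq:KR}
\iint p_\theta(Y_0)\,\E\big[\mathbf 1_\cB|\Delta|\ \big|\ Y=Y_0\big]\,dy\,d\theta,\qquad Y_0=(-u_w,y,u_v),\quad\Delta=\det(I-J+Q_GJ).
\end{equation}
The condition $Y=Y_0$ determines $m$, and hence all of $\bG^T\bar w=(u_v,y')$. Let $\Pi_w,\Pi_v$ be the projections onto $\bar w^\perp,\bar v^\perp$, and let $\bG'$ be an independent copy of $\bG$. The conditional law of $\bG$ is that of
\begin{equation}\label{eq:cond}
\bar\bG+\Pi_w\bG'\Pi_v,\qquad\bar\bG=\frac{(\bG\bar v)\bar v^T}{\|\bar v\|^2}+\frac{\bar w}{\|\bar w\|^2}\Big(\bG^T\bar w-\frac{m\bar v}{\|\bar v\|^2}\Big)^T .
\end{equation}
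The covariance of $\sqrt N\,Y$ is $\left(\begin{smallmatrix}\|\bar v\|^2I&\bar wv^T\\v\bar w^T&\|\bar w\|^2I\end{smallmatrix}\right)$, with determinant $\|\bar v\|^{2d}\|\bar w\|^{2n}$. Therefore
\begin{equation}\label{eq:dens}
p_\theta(Y_0)=(N/2\pi)^{(N+1)/2}\,\|\bar v\|^{-d}\|\bar w\|^{-n}\exp(-N\|\bar\bG\|_F^2/2).
\end{equation}
Since $\bar\bG=\bG-\Pi_w\bG\Pi_v$, only pairs $(\theta,y)$ with $\|\bar\bG\|\le6$ contribute to \eqref{eq:KR}. For these, $|y|,|m|\le C$.

\emph{Step 2: the determinant.} Let $\bar G$ be the upper left $d\times n$ block of $\bar\bG$. Put $\Sigma_w=I-ww^T/\|\bar w\|^2$, $\Sigma_v=I-vv^T/\|\bar v\|^2$ and $\Sigma=\diag(\Sigma_w,\Sigma_v)$. Conditionally, $G$ has the law of $\bar G+\Sigma_w^{1/2}G'\Sigma_v^{1/2}$.

Suppose first that $J$ is invertible. By \eqref{eq:J}, $M=J^{-1}-I$ is a saddle matrix, and $\Delta=\det(M+Q_G)\det J$ with $\det J>0$. Apply Lemma \ref{lem:det} to the saddle matrix $\Sigma^{-1/2}(M+Q_{\bar G})\Sigma^{-1/2}$. For $ab\ge1/N$, its polynomial satisfies
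\[
\det\Sigma\cdot\mathsf p(ab)\le\det(M+\Gamma+E)\le CN^3\det(M+\Gamma),\qquad E=Q_{\bar G}-\Gamma(I-\Sigma).
\]
The second inequality holds because $E$ has rank at most $6$, $\|\Gamma^{-1/2}E\Gamma^{-1/2}\|\le1+6\sqrt N$, and $\|\Gamma^{1/2}(M+\Gamma)^{-1}\Gamma^{1/2}\|\le1$.

Put $\lambda=a\|\bar w\|^2-b\|\bar v\|^2-m$. The map $(a,b)\mapsto(ab,\lambda)$ is a bijection from $(0,\infty)^2$ onto $(0,\infty)\times\R$, with Jacobian $a\|\bar w\|^2+b\|\bar v\|^2$. On the set $\Omega=\{1/N\le ab\le3,\ |\lambda|\le N^{-1/2}\}$ we have $a,b\le C$. Averaging the bound of Lemma \ref{lem:det} over $|\lambda|\le N^{-1/2}$ gives
\begin{equation}\label{eq:det}
\E[\Delta^2\mid Y=Y_0]^{1/2}\le CN^7\iint_\Omega\det(I-J+\Gamma J)\,e^{-Nab}\,da\,db .
\end{equation}
For singular $J$, apply this to $(1-\tau)J+\tau I$, which is invertible and satisfies \eqref{eq:J}, and let $\tau\to0$.

\emph{Step 3: a change of variables.} Insert Cauchy--Schwarz and \eqref{eq:det} into \eqref{eq:KR}. For fixed $(a,b,y)$, the map $\theta\mapsto\xi=u+\Gamma x$ is a Lipschitz bijection of $\R^N$. Its Jacobian is $\det(I-J+\Gamma J)$, and $x=\cR(\xi)$. So \eqref{eq:KR} is at most
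\begin{equation}\label{eq:KR2}
CN^7\int\mathbf 1_\Omega\;p_\theta(Y_0)e^{-Nab}\Pr(\cB\mid Y=Y_0)^{1/2}\,d\xi\,da\,db\,dy .
\end{equation}
Note that $a\bar w-\bG\bar v=(\xi_w,a-y)$ and $b\bar v+\bG^T\bar w=(\xi_v,b+y')$, and that
\[
\|\bar\bG\|_F^2=\frac{\|\bG\bar v\|^2}{\|\bar v\|^2}+\frac{\|\bG^T\bar w\|^2}{\|\bar w\|^2}-\frac{m^2}{\|\bar w\|^2\|\bar v\|^2}.
\]
Expanding the squares yields the identity
\[
\|\bar\bG\|_F^2+2ab+\frac{\lambda^2}{\|\bar w\|^2\|\bar v\|^2}
=\frac{\|\xi_w\|^2+(a-y)^2}{\|\bar v\|^2}+\frac{\|\xi_v\|^2+(b+y')^2}{\|\bar w\|^2}.
\]
Round $\|\bar w\|^2$ and $\|\bar v\|^2$ up to multiples $\alpha^2$ and $\beta^2$ of $1/N$. There are at most $CN^2$ possible pairs. Let $\varphi_{\alpha,\beta}$ be the planted density of $\xi$. By \eqref{eq:dens} and $(1+1/N)^{N/2}\le2$, on $\Omega$ we have
\[
p_\theta(Y_0)e^{-Nab}\le C\sqrt N\,\varphi_{\alpha,\beta}(\xi)\exp\big(-cN[(a-y)^2+(b+y')^2]\big).
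\]
The last factor is at most $N^{-50}$ unless $|a-y|+|b+y'|\le C\nu$. In that case $\cB$ implies $\cK$, because $|\lambda|,|g_0|\le\nu$ and
\[
\ip{\xi_w}w=b\|\bar v\|^2+\lambda+(y-a),\quad\ip{\xi_v}v=a\|\bar w\|^2-\lambda-(b+y'),\quad\omega_v=y-g_0,\quad\omega_w=g_0-y'.
\]
Integrate \eqref{eq:KR2} over $\xi$ using Jensen's inequality. Then sum over $(\alpha,\beta)$ and integrate over the bounded range of $(a,b,y)$. The total factor is $CN^{9.5}$.\qed

\subsection{Proof of Theorem \ref{thm:rigid}}\label{pf:rigid}
Call a symmetric $3$-tensor $\Theta$ \emph{flat} if its slices $\Theta_k=(\Theta_{ijk})_{ij}$ satisfy $\sum_k\Theta_k^2\preceq I$. This does not depend on the orthonormal basis. Put $\bar H=\E H(\gamma)$ and $\bar T_{ijk}=\E\gamma_kH_{ij}(\gamma)$. The tensor $\bar T$ is the third derivative of $\E\psi(\cdot+\gamma)$ at $0$, so it is symmetric. It is flat by Bessel's inequality: $\sum_k\|\E\gamma_kHz\|^2\le\E\|Hz\|^2\le\|z\|^2$.

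\emph{Step 1: one scale.} We claim that every flat $\Theta$ satisfies
\begin{equation}\label{eq:local}
\ip\Theta{\bar T}\le3\ell\tr(I-\bar H^2)+3Ne^{-\ell^2/2}.
\end{equation}
Work in an eigenbasis of $\bar H$. Let $I_+$ index the eigenvalues $\lambda_i\ge0$, and let $I_-$ index the others. Among any three indices, two lie in the same class, and by symmetry we may move them to the first two positions. Writing subscripts $\pm$ for the principal submatrices on $I_\pm$, we obtain
\[
\ip\Theta{\bar T}=\sum_\pm\E\tr(X_\pm H_\pm),\qquad X_\pm=\sum_{k\in I_\pm}\gamma_k(\Theta_k)_\pm+3\sum_{k\notin I_\pm}\gamma_k(\Theta_k)_\pm .
\]
Each $X_\pm$ is a Gaussian matrix series with $\E X_\pm^2\preceq9I$. Hence $\E\tr\exp(\tau X_\pm/3)\le|I_\pm|e^{\tau^2/2}$ for all real $\tau$ \cite[Section 4]{Tro}. Since $(z-\ell)_+\le e^{\ell(z-\ell)}/(e\ell)$, it follows that $\E\tr(\mp X_\pm-3\ell I)_+\le\frac3e|I_\pm|e^{-\ell^2/2}$. Now use $\E X_\pm=0$ and $0\preceq I\mp H_\pm\preceq2I$:
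\[
\E\tr(X_\pm H_\pm)=\E\tr\big(\mp X_\pm(I\mp H_\pm)\big)\le3\ell\sum_{i\in I_\pm}(1-|\lambda_i|)+3|I_\pm|e^{-\ell^2/2}.
\]
As $1-|\lambda_i|\le1-\lambda_i^2$, this proves \eqref{eq:local}.

\emph{Step 2: summing over scales.} Let $B_\tau$ be a standard Brownian motion in $\R^N$. For $\tau<1$, let $H_\tau$ and $T_\tau$ be the second and third derivatives of $\E\psi(\cdot+\sqrt{1-\tau}\,\gamma)$ at $B_\tau$. Both are martingales. Conditional independence and It\^o's isometry give
\[
\cD(t)=\E\tr(I-H_{1-t}^2),\qquad\cD(1)-\cD(t)=\int_0^{1-t}\E\ip{T_\tau}{T_\tau}\,d\tau .
\]
Given $B_\tau$, the pair $(H_\tau,\sqrt{1-\tau}\,T_\tau)$ is the pair $(\bar H,\bar T)$ of the function $\psi(B_\tau+\sqrt{1-\tau}\,\cdot)/(1-\tau)$. So $\sqrt{1-\tau}\,T_\tau$ is flat, and we may use it as $\Theta$ in \eqref{eq:local} at time $1-t$. For $\tau\le1-t$,
\[
\E\ip{T_\tau}{T_\tau}=\E\ip{T_\tau}{T_{1-t}}\le\frac{3\ell\,\cD(t)+3Ne^{-\ell^2/2}}{\sqrt{(1-\tau)t}} .
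\]
Integrating gives $\sqrt t\,(\cD(1)-\cD(t))\le6\ell\,\cD(t)+6Ne^{-\ell^2/2}$, and the theorem follows.\qed

\subsection{Proof of Lemma \ref{lem:pair}}\label{pf:pair}
Take $c_0$ small enough that $\kappa\le1$. Put $p=bs$, $q=at$ and $q_0=\min\{a\alpha^2,b\beta^2\}\in[\mu,C\mu]$. Let $J,J'$ be the scaled Jacobians at $\xi,\xi'$. On $(p,q)\in[0,q_0]^2$ define
\begin{gather*}
U_w=\tfrac a2\E\|w'-w\|^2,\qquad U_v=\tfrac b2\E\|v'-v\|^2,\\
Y_w=\frac{\E\ip{J_{ww}}{J'_{ww}}}{abN},\qquad X=\frac{\E\ip{J_{wv}}{J'_{wv}}}{abN},\qquad Y_v=\frac{\E\ip{J_{vv}}{J'_{vv}}}{abN}.
\end{gather*}
By the Hermite expansion, $X,Y_w,Y_v$ are power series in $(c_w,c_v)$ with nonnegative coefficients. So they are continuous, nonnegative, and nonincreasing in $p$ and $q$. Differentiating the expansions of $U_w,U_v$ and using $J_{vw}=-J_{wv}^T$ gives
\[
\nabla U_w=(Y_w,X),\qquad\nabla U_v=(X,Y_v).
\]
Gaussian integration by parts gives $\E\tr J_{ww}=aN\chi_w$ and $\E\tr J_{vv}=bN\chi_v$. Sum the inequality in \eqref{eq:J} over the basis vectors of one block. This shows $X+Y_w\le\chi_w/b$ and $X+Y_v\le\chi_v/a$ at $(0,0)$, hence everywhere. With $Z=1+\kappa-X$, we conclude that $Z\ge Y_w$ and $Z\ge Y_v$. Let
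\[
\eta(\tau)=(2Z-Y_w-Y_v)(\tau,\tau),
\]
which is nonnegative and nondecreasing.

\emph{Step 1: the defect at scale one.} Suppose $q_0=a\alpha^2$; the other case is symmetric. Since $\E\ip w{w'}\ge0$,
\[
q_0\,(X+Y_w)(q_0,q_0)\le U_w(q_0,q_0)\le a\E\|w\|^2\le a(\alpha^2-1+\kappa).
\]
Hence $\eta(q_0)\ge(Z-Y_w)(q_0,q_0)\ge1/\alpha^2\ge c$.

\emph{Step 2: the defect at scale $r$.} In the variable $\zeta=\Gamma^{-1/2}\xi$, the map $S(2\Gamma^{1/2}\cR(\xi)-\zeta)$ is a $1$-Lipschitz gradient with Jacobian $H=S(2J-I)$. The coordinates of $\zeta_w$ and $\zeta_v$ have variances $b\beta^2/(abN)$ and $a\alpha^2/(abN)$. For $p=q=\tau$ we can therefore write
\[
\zeta=\zeta^0+\sqrt{q_0/(abN)}\;\tilde\gamma,\qquad\zeta'=\zeta^0+\sqrt{q_0/(abN)}\;\tilde\gamma',
\]
where $\tilde\gamma,\tilde\gamma'$ are standard Gaussian with correlation $1-\tau/q_0$, and $\zeta^0$ is an independent Gaussian vector whose law does not depend on $\tau$. Moreover,
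\[
N-\E\ip H{H'}=4\E\big(\tr J-\ip J{J'}\big)=4abN(\eta(\tau)-\eta_*),\qquad\eta_*=2+2\kappa-\frac{\chi_w}b-\frac{\chi_v}a\ge0 .
\]
Apply Theorem \ref{thm:rigid} conditionally on $\zeta^0$, and average. Since $\eta_*\ge0$,
\[
\sqrt{\tau/q_0}\;\eta(q_0)\le7\ell\,\eta(\tau)+2e^{-\ell^2/2}/\mu^2 .
\]
From now on fix $q=\mu r^2$. At $\tau=q/4$ the left side is at least $cr$, while the last term equals $2r^2/C^2$ by the choice of $\ell$. Thus
\begin{equation}\label{eq:eta}
\eta(q/4)\ge cr/\ell .
\end{equation}

\emph{Step 3: moving the defect to one block.} We have $U_v(0,q)\ge0$ and $U_v(q,q)\le(1+\kappa)q$. So some $p\in[0,q]$ satisfies $U_v(p,q)=(1+\kappa)p$. Let bars denote averages over the segment from $(0,0)$ to $(p,q)$. Then $\bar Zp=\bar Y_vq$, and
\[
\Xi:=(1+\kappa)q-U_w(p,q)=\bar Zq-\bar Y_wp=(\bar Z-\bar Y_v)q+(\bar Z-\bar Y_w)p .
\]
If $p\ge q/2$, both coordinates are at least $q/4$ on the second half of the segment. The last expression then gives $\Xi\ge\frac q4\eta(q/4)$.

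If $p<q/2$, then $\Xi\ge\frac12\bar Zq\ge\frac12\Lambda$, where $\Lambda=\int_0^qZ(0,\tau)d\tau$. We bound $\Lambda$ in two ways:
\begin{gather*}
\Lambda=(1+\kappa)q-U_w(0,q)\ge(1+\kappa)q-U_w(q,q)=\int_0^q(Z-Y_w)(\tau,\tau)\,d\tau,\\
\Lambda\ge\int_0^qY_w(0,\tau)\,d\tau\ge\int_0^qY_w(\tau,\tau)\,d\tau .
\end{gather*}
Adding them gives $2\Lambda\ge\int_0^qZ(\tau,\tau)d\tau\ge\frac12\int_0^q\eta$.

In both cases $\Xi\ge q\,\eta(q/4)/16$. Set $s=p/b$, $t=q/a$ and $aD=q-U_w(p,q)=\Xi-\kappa q$. Then $s,t\le r^2$ and $D\le t$. By \eqref{eq:eta}, $aD\ge c\mu r^3/\ell$ if $c_0$ is small.\qed

\subsection{Proof of Lemma \ref{lem:growth}}\label{pf:growth}
Call an event \emph{typical} if it fails with probability at most $CN^{-50}$. Let $F_1,F_2$ be $K$-Lipschitz vector functions of a $\cN(0,I/N)$ vector, with $\E\|F_i\|^2\le\sigma^2$. By Gaussian concentration, the Poincar\'e inequality and polarization, typically
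\begin{equation}\label{eq:conc}
\big|\|F_1\|-(\E\|F_1\|^2)^{1/2}\big|\le2K\nu,\qquad|\ip{F_1}{F_2}-\E\ip{F_1}{F_2}|\le CK\nu(\sigma+K\nu).
\end{equation}
We use this only for linear combinations of $\xi,\gamma,x,x'$ and constants, so $K\le C/\mu$ and $\sigma\le C$.

Let $\kappa=C\nu/\mu^2$. The condition on $r$ gives $\ell\le C\sqrt{\log N}$, and hence $\kappa\ell/(\mu r^2)\le C/C_2$. This ratio is as small as we wish. We may assume that $\cK$ meets the typical event on which \eqref{eq:conc} holds for the first four quantities in \eqref{eq:K}, since otherwise $\Q_\pi(\cK)\le CN^{-50}$. Then \eqref{eq:fp} holds. Take $s,t,D$ from Lemma \ref{lem:pair}, and note that $\kappa$ is an arbitrarily small multiple of $aD/r$.

We work on the event that the five conditions in the first line of \eqref{eq:K} hold. This event contains $\cK$ and depends only on $\xi$.

\emph{Step 1: reduction to a min-max problem.} Consider the compact sets
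\begin{gather*}
\mathcal E=\{z\in\R^d:\ \|\Pi_w(z,0)\|=1\},\\
\mathcal Z=\{(\hat x,\hat u):\ \hat u\in\partial\Phi(\hat x),\ \|\hat x-x\|\le3r,\ \|\hat u-u\|\le C,\ \ip{\hat u-u}{\hat x-x}\le3aD\}.
\end{gather*}
Both depend only on $\xi$. For $(\hat x,\hat u)\in\mathcal Z$, the vector $\hat e=\hat u-u+Q_G(\hat x-x)$ lies in $\partial\cL(\hat x)$. We will show that typically
\begin{equation}\label{eq:minmax}
\min_{z\in\mathcal E}\ \max_{\mathcal Z}\ \ip{\hat e_w}z\ \ge\ \frac{aD}{4r}.
\end{equation}
To see that this suffices, let $\tilde x\in\cX$. The definition of $\partial\cL$ and the saddle property of $x$ give
\[
\cL(\tilde w,\hat v)\ge\cL(\hat w,v)+\ip{\hat e_w}{\tilde w-\hat w}+\ip{\hat e_v}{v-\hat v}\ge\cL(w,\tilde v)+\ip{\hat e_w}{\tilde w-w}-\ip{\hat e}{\hat x-x}.
\]
Since $Q_G$ is skew, $\ip{\hat e}{\hat x-x}\le3aD$. Also $\|\Pi_w(z,0)\|\ge\|z\|/\sqrt{1+R^2}$. So if $\|\tilde w-w\|\ge C_1r/\sqrt2$, then \eqref{eq:minmax} provides a point of $\mathcal Z$ with $\cL(\tilde w,\hat v)-\cL(w,\tilde v)\ge3aD$. This is \eqref{eq:growth} for the point $(w,\hat v)$.

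The case $\|\tilde v-v\|\ge C_1r/\sqrt2$ follows by exchanging the players and replacing $\cL$ by $-\cL$. Our argument uses only \eqref{eq:K} and \eqref{eq:cond}, which are symmetric under this exchange.

\emph{Step 2: Gordon's inequality.} We use the following form \cite{Gor,TOH}. Let $\mathbf p_i$, $\mathbf q_j$ and $\psi_{ij}$ depend continuously on indices in compact sets, with $\|\mathbf p_i\|=1$. Let $\bar\gamma_w,\bar\gamma_v$ be independent $\cN(0,I/N)$ vectors. Then for every $\tau$,
\[
\Pr\Big(\min_i\max_j\{\psi_{ij}+\mathbf p_i^T\bG'\mathbf q_j\}<\tau\Big)\le2\Pr\Big(\min_i\max_j\{\psi_{ij}-\|\mathbf q_j\|\ip{\bar\gamma_w}{\mathbf p_i}+\ip{\bar\gamma_v}{\mathbf q_j}\}\le\tau\Big).
\]
Apply this conditionally on $\xi$, using \eqref{eq:cond}. It remains to find, typically, one point of $\mathcal Z$ such that
\begin{equation}\label{eq:aux}
\ip{\hat u_w-u_w+\bar G(\hat v-v)}z-\|\mathbf q\|\ip{\bar\gamma_w}{\Pi_w(z,0)}+\ip{\bar\gamma_v}{\mathbf q}>\frac{aD}{4r}\quad\text{for all }z\in\mathcal E,
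\end{equation}
where $\mathbf q=\Pi_v(\hat v-v,0)$. We take the copy $(x',u')$ of \eqref{eq:copy}, with $\gamma_w$ and $\gamma_v$ equal to the first $d$ and $n$ coordinates of $\bar\gamma_w$ and $\bar\gamma_v$. All estimates below hold typically.

\emph{Step 3: the copy lies in $\mathcal Z$.} Gaussian regression and exchangeability give
\[
\E\ip{\xi_w}{w'-w}=-s\chi_w,\qquad\E\ip{\xi_v}{v'-v}=-t\chi_v,\qquad\E\ip{\gamma_v}{v'-v}=\sigma_v\chi_v .
\]
By Lemma \ref{lem:pair}, $\E\|x'-x\|^2\le6r^2$ and $\E\|u'-u\|^2\le Cr^2$, and
\[
\E\ip{u'-u}{x'-x}=2s\chi_w+2t\chi_v-2a(t-D)-2b(1+\kappa)s\le2aD+2\kappa at .
\]
So \eqref{eq:conc} gives $\|x'-x\|\le3r$, $\|u'-u\|\le C$ and $\ip{u'-u}{x'-x}\le2aD+C\kappa r\le3aD$.

\emph{Step 4: evaluating \eqref{eq:aux}.} Since $\E\ip v{v'-v}=-(1+\kappa)s$, we have
\[
\ip v{v'-v}=-s+O(\kappa),\qquad\ip{u_v}{v'-v}=bs-at+O(\kappa),\qquad m=a\alpha^2-b\beta^2+O(\kappa).
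\]
Substitute these into \eqref{eq:cond}. With errors measured in norm,
\[
\bar G(v'-v)=\frac s{\beta^2}u_w+\Big(\frac{as}{\beta^2}-\frac{at}{\alpha^2}\Big)w+O(\kappa)=\frac s{\beta^2}\xi_w-\frac{at}{\alpha^2}w+O(\kappa).
\]
Writing $\zeta=w'-c_vw$, it follows that
\begin{equation}\label{eq:drift}
u_w'-u_w+\bar G(v'-v)=\sigma_w\gamma_w-a\zeta+O(\kappa).
\end{equation}
Next, $\mathbf q=\Pi_v(\bar v'-c_w\bar v)$, where $\ip{\bar v'-c_w\bar v}{\bar v}=O(\kappa)$ and
\[
\E\|\bar v'-c_w\bar v\|^2=2c_w(1+\kappa)s+(1-c_w)^2\E\|\bar v\|^2=\sigma_w^2(1+O(\kappa)).
\]
Hence $\|\mathbf q\|=\sigma_w+O(\kappa)$. The products $\ip{\bar\gamma_w}{\bar w}$ and $\ip{\bar\gamma_v}{\bar v}$ are $O(\nu)$. So, uniformly on $\mathcal E$,
\[
\ip{\bar\gamma_w}{\Pi_w(z,0)}=\ip{\gamma_w}z+O(\kappa),\qquad\ip{\bar\gamma_v}{\mathbf q}=a\sigma_v+O(\kappa).
\]
The terms in $\gamma_w$ cancel against \eqref{eq:drift}, and the left side of \eqref{eq:aux} equals $a(\sigma_v-\ip\zeta z)+O(\kappa)$.

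The set $\mathcal E$ is the ellipsoid $z^T\Sigma_wz=1$, and $\Sigma_w^{-1}=I+ww^T$. Therefore $\max_{\mathcal E}\ip\zeta z=(\|\zeta\|^2+\ip\zeta w^2)^{1/2}$. By \eqref{eq:conc}, this is within $O(\kappa)$ of $(\E\|\zeta\|^2+(\E\ip\zeta w)^2)^{1/2}$. Put $\tau=t/\alpha^2$ and use $\E\|w\|^2=\alpha^2-1+O(\kappa)$:
\begin{align*}
\E\|\zeta\|^2+(\E\ip\zeta w)^2&=2(1-\tau)(t-D)+\tau(t-\tau)+(D-\tau)^2+O(\kappa t^2)\\
&=\sigma_v^2-D(2-D)+O(\kappa t^2).
\end{align*}
Since $D\le1$ and $t\le\sigma_v^2\le2r^2$, the left side of \eqref{eq:aux} is at least
\[
\frac{aD}{2\sigma_v}-C\kappa\ge\frac{aD}{2\sqrt2\,r}-C\kappa>\frac{aD}{4r}
\]
once $C_2$ is large. This proves \eqref{eq:minmax} and the lemma.\qed

\section{Proof for Section \ref{sec:explicit}}
By Lemma \ref{lem:plant}, it suffices to prove each claim under $\Q_\pi$, on the intersection of $\cK$ with a typical event.

\subsection{Proof of Proposition \ref{prop:omega}}\label{pf:omega}
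(i) Split $\xi_w=(\xi_1,\xi_2)$. Let $x^0$ be the resolvent with $\xi_1$ replaced by $0$. It is independent of $\xi_1$, so monotonicity typically gives $\ip{\xi_1}{w_1}\ge\ip{\xi_1}{w_1^0}\ge-C\nu$.

The function $F(\xi_2)=\max_z\{\ip{\xi_2}z-f(z)\}$ is convex, nonnegative and $R$-Lipschitz, and $F(0)=0$. So typically $F(\xi_2)\ge F(\xi_2/\beta)\ge\mathsf w(f)-C\nu$. The point $w_2$ maximizes $\ip{\xi_2}z-f(z)-\frac a2\|z\|^2$. Comparing it with $\tau$ times a maximizer for $F$, where $\tau\in[0,1]$, gives
\[
\ip{\xi_2}{w_2}\ge\tau F(\xi_2)-a\tau^2R^2/2 .
\]
Take $\tau=c\,\mathsf w(f)$. Then $\ip{\xi_w}w\ge c\,\mathsf w(f)^2-C\nu$, and \eqref{eq:K} gives a bound of the same form for $b$ and $\omega_w$. The argument for $\omega_v$ is the same.

(ii) At an interior point, $aw=\xi_w-\mathbf c$. Typically $\|\xi_w\|\le C$, so we may assume $\|\mathbf c\|\le C$. Then typically $a\ip{\xi_w}w=\ip{\xi_w}{\xi_w-\mathbf c}\ge d/N-C\nu$. By \eqref{eq:K}, $ab\ge c\,d/N-C\nu$. Since $a,b\le C$, the claim follows.\qed

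\subsection{Proof of Proposition \ref{prop:sharp}}\label{pf:sharp}
We may assume that $N$ is large. By the preceding proof we may also assume $a,b,\omega\ge c$. As in Section \ref{pf:growth}, \eqref{eq:fp} then holds with $\kappa=C\nu$. Here $w$ and $v$ are the coordinatewise truncations of $\xi_w/a$ and $\xi_v/b$. The expected numbers of untruncated coordinates are $aN\chi_w$ and $bN\chi_v$, and both equal $abN+O(\nu N)$. Put $\tau=C'r\sqrt{\log N}\ge\nu$ with $C'$ large, and
\[
I=\{i:|\xi_{w,i}|\le(1-\tau)a/\sqrt d\},\qquad I'=\{j:|\xi_{v,j}|\le(1+\tau)b/\sqrt d\}.
\]
By Hoeffding's inequality, typically both sets have size $abN+O(\tau N)\ge cN$.

Let $E$ be the space of vectors supported on $I$ and orthogonal to $w$, and let $G'$ be the upper left block of $\bG'$. Since $u_w$ vanishes on $I$, \eqref{eq:cond} gives
\[
G^Tz=G'^Tz-\lambda v\quad\text{for }z\in E,\qquad\lambda=(z,0)^T\bG'\bar v/\|\bar v\|^2 .
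\]
Szarek \cite{Sza} showed that for $j\le k/2$, the $j$-th smallest singular value of a $k\times k$ matrix with independent $\cN(0,1/k)$ entries is at most $Cj/k$, with probability at least $1-Ce^{-cj^2}$. Take $j\asymp\tau N$. By interlacing, the minimum of $\|(G'^Tz)_{I'}\|$ over unit vectors $z\in E$ is typically at most $C\tau$.

Choose $z$ uniformly among the minimizers. Given $\xi$, it is uniform on the unit sphere of $E$ and independent of the columns of $\bG'$ outside $I'$. So typically
\[
\|z\|_\infty\le C\nu,\qquad|(G'^Tz)_j|\le C\nu\ \text{ for }j\notin I',\qquad|\lambda|\le C\tau .
\]
For large $C'$, the point $\tilde x=(w+rz,v)$ is feasible, and $u_w$ is still normal to $\cW$ at $w+rz$. For $j\notin I'$ we have $|u_{v,j}|\ge\tau b/\sqrt d$. Adding $r(G'^Tz)_j$ to these coordinates of $u_v$ therefore keeps it normal to $\cV$ at $v$. Hence
\[
\res(\tilde x)\le r\|(G'^Tz)_{I'}\|+r|\lambda|\le Cr\tau\le Cr^2\sqrt{\log N},
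\]
while $\|\tilde x-x\|=r$.\qed

\end{document}
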